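# Minimax Optimality Gaps for Residuals-Based Sample Average Approximation under a Tuning Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Bayraksan, and Luedtke bound the optimality gap of residuals-based sample average approximation (SAA) by the error of a regression that ignores the cost. We study how far this bound can be improved, in the worst case over instances and on average over the covariates. We assume bounded homoscedastic errors, a convex feasible set, and a jointly convex Lipschitz cost, as in two-stage linear programs with a random right-hand side.

We first construct linear programs on which the bound reverses, so that good scenarios must contain a good regression estimate. We then allow the cost to be used once, to select among $2^b$ scenario generators. For $\beta$-Hölder regression on $d_x$ uniform covariates, with $\gamma=\beta/d_x$, the minimax gap is
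$$n^{-\min\{1/2,\gamma\}}+\big(b+n^{1/(2\gamma+1)}\big)^{-\gamma}$$
up to logarithmic factors, when the dimensions of the decision and the uncertain vector are large enough multiples of $\log n$. In any fixed dimensions, the first term is the minimax gap over all methods, again up to logarithms. It is polynomially smaller than the regression rate. Residuals-based SAA attains it with a new regression step, without density, margin, or growth conditions.

**Key words:** stochastic programming, covariates, sample average approximation, minimax lower bounds, model selection

## 1 Introduction

We consider a decision-maker who has $n$ joint observations of covariates $X$ and uncertain parameters $Y$. On seeing a new covariate $x$, the decision-maker wishes to solve
$$v^*(x):=\min_{z\in\mathcal Z}\big\{g(z;x):=\mathbb E[c(z,Y)\mid X=x]\big\}.\tag{SP}$$
Suppose $Y=f^*(X)+\varepsilon$ with $\varepsilon$ independent of $X$. The empirical residuals-based SAA (ER-SAA) estimates $f^*$ and builds scenarios by adding the training residuals to the prediction at $x$.

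Kannan, Bayraksan, and Luedtke [17] bound its optimality gap by a multiple of the regression error plus the usual SAA error. With a rate-optimal regression, this gives $n^{-\beta/(2\beta+d_x)}$ for $\beta$-Hölder $f^*$ and $\sqrt{d_x/n}$ for linear $f^*$. Their regression step makes no use of $c$, by design.

We ask whether the regression error has to appear in such guarantees. We work with a class of costs that contains the running example of [17], the two-stage linear program (LP) with a random right-hand side. The answer depends on how much the scenario generator is told about the cost. We measure this by a *tuning budget*: a method with budget $b$ uses the cost once, to choose among $2^b$ generators that do not see it.

For instance, let $f^*$ be a Lipschitz function of two uniform covariates, and let $Y$ and $z$ have dimension $4\lceil\log_2n\rceil$. Under the assumptions of Section 2, and up to logarithms, we find:

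| Tuning budget | Minimax optimality gap |
|---|---|
| $b\le\sqrt n$ | $n^{-1/4}$, the rate that follows from [17] |
| $\sqrt n\le b\le n$ | $b^{-1/2}$ |
| $b\ge n$, or any method at all | $n^{-1/2}$, the rate of SAA without covariates |

Thus cross-validating polynomially many hyperparameter values against the cost does not improve the worst-case exponent. Fitting the whole regression function against the cost doubles it.

### 1.1 Relation to existing literature

Residual scenarios were proposed by Ban et al. [3] and by Deng and Sen [9], who also study selection among candidate prediction models. The general guarantees of [17] are the starting point of this work, and they are upper bounds only. Bertsimas and Kallus [5] reweight the observations instead. Hong et al. [14] prove a regret lower bound for rules whose weights depend only on the covariates. Our lower bound applies to arbitrary scenario distributions and permits cost-based selection among exponentially many generators.

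A second line of work compares separate and integrated estimation. In well-specified models, Hu et al. [15] (for linear objectives) and Elmachtoub et al. [10] (for regular parametric families) find that separate estimation can be the better choice. Cameron et al. [7] show the limits of passing a point forecast to the optimizer, and Islip et al. [16] train scenario generators against the cost. Omniprediction [12] seeks one predictor that serves many losses. Our regression model is well specified, and the generator may output a full distribution. The separation arises because the error law is unknown and unrestricted.

For the newsvendor, the optimal policy is $f^*$ plus a constant, so the rate $n^{-\min\{1/2,\gamma\}}$ follows from standard bounds for empirical risk minimization. See [8, 13] for related newsvendor rates. That argument does not apply directly to general two-stage programs, whose solution maps obey no uniform Lipschitz bound.

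Several tools are borrowed. Encoding arbitrary data in a convex function at separated points is familiar from Bronshtein [6] and Feldman [11]. Fitting one regression function against many convex losses resembles composite quantile regression [21]. We also use offset complexities [18] and an argument in the style of quantitative Helly theorems [4].

### 1.2 Summary of main contributions

All results assume bounded homoscedastic errors, a convex feasible set, and a jointly convex Lipschitz cost. They concern the gap averaged over the new covariate.

1. We construct two-stage LPs on which the optimality gap controls the error of the clipped scenario mean, whatever scenarios are used (Theorem 2). This reduces regression to scenario generation for an arbitrary regression class (Theorem 3).
2. We give a cost-aware regression step for which the gap of ER-SAA can be of smaller order than the minimax regression error (Theorem 8).
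3. For Hölder regression, we determine the tradeoff between tuning budget and gap, up to logarithms, when the dimensions are large enough multiples of $\log n$ (Theorem 10).
4. For linear regression with categorical covariates and the same dimensions, we show that the gap drops from $\sqrt{d_x/n}$ to $d_x/n+n^{-1/2}$ at a budget of about $d_x$, all up to logarithms (Theorem 11).

## 2 Scenario-based frameworks

Let $\mathcal D_n=\{(x^i,y^i)\}_{i=1}^n$, $n\ge2$, be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathbb R^{d_y}$. The covariate law $P_X$ and a class $\mathcal F$ of functions with $\sup_x\|f(x)\|\le1$ are fixed and known.

**Assumption 1.** We have $Y=f^*(X)+\varepsilon$ with $f^*\in\mathcal F$. The error $\varepsilon$ is independent of $X$, has mean zero, and satisfies $\|\varepsilon\|\le1$.

**Assumption 2.** The set $\mathcal Z$ is a nonempty compact convex subset of the unit ball of $\mathbb R^{d_z}$. The cost $c:\mathcal Z\times\mathbb R^{d_y}\to\mathbb R$ is jointly convex and $1$-Lipschitz.

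An *instance* is a tuple $(f^*,P_\varepsilon,c,\mathcal Z)$ satisfying both assumptions. The law $P_\varepsilon$ may be discrete, and its support is not known.

**Example 1 (Two-stage LP).** Let $\mathcal Z$ be a polytope, and suppose
$$c(z,y)=c_z^\top z+\min_{v\ge0}\{c_v^\top v:Wv=h+Hy-Tz\}$$
is finite everywhere. Then Assumption 2 holds after scaling. Every finite sum of maxima of finitely many affine functions has this form.

**Example 2 (Hölder regression).** Let $P_X$ be uniform on $[0,1]^{d_x}$, and put $r=\lceil\beta\rceil-1$ and $\gamma=\beta/d_x$. A function belongs to $\mathcal F$ if its partial derivatives of order at most $r$ have norm at most one, and those of order $r$ are $(\beta-r)$-Hölder with constant one.

**Example 3 (Linear regression).** Let $\mathcal X\subset\mathbb R^{d_x}$ be bounded, with $d_x\le n$, and let $\mathcal F$ consist of the maps $x\mapsto\Theta x$ bounded by one on $\mathcal X$. The design is *categorical* if $X$ is uniform on the coordinate vectors. It is *Rademacher* if $X$ is uniform on $\{\pm1\}^{d_x}$.

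The ER-SAA with regression estimate $f$ solves
$$\min_{z\in\mathcal Z}\ \frac1n\sum_{i=1}^nc\big(z,f(x)+y^i-f(x^i)\big).\tag{1}$$

**Definition 1.** A *scenario generator* maps $(\mathcal D_n,x)$ to a distribution $\hat P$ on $\mathbb R^{d_y}$ with finite mean. A *method with budget $b$* has a fixed library of at most $2^b$ generators. It selects one using $(\mathcal D_n,c,\mathcal Z)$, before the new covariate is seen. At $x$, it returns a minimizer $\hat z(x)$ of $\int c(z,y)\,d\hat P(y)$ over $\mathcal Z$. Randomization and arbitrary tie-breaking are allowed.

Budget zero covers the ER-SAA and both jackknife variants of [17], with any cost-independent estimates of the mean and scale. It also covers reweighted SAA and conditional generative models trained without the cost.

We measure performance by
$$\mathrm{Gap}:=\mathbb E\big[g(\hat z(X);X)-v^*(X)\big],$$
where the expectation is over the data and an independent $X\sim P_X$. Let $\mathcal R_n(b)$ be the infimum, over methods with budget $b$, of the supremum of Gap over instances. Let $\mathcal R_n^*$ be the same infimum over all randomized rules $\hat z(\mathcal D_n,c,\mathcal Z,x)$. Clearly $\mathcal R_n(b)\ge\mathcal R_n^*$.

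**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the $L^p(P_X)$ norm, and $L=\lceil\log_2n\rceil$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, which in Example 2 may depend on $(\beta,d_x)$. The symbol $\tilde O$ also hides a polynomial in $d_y$, $d_z$, and $\log n$. All maps and selections are assumed measurable. Omitted proofs are in the Appendix.

## 3 Lower bounds for scenario-based methods

The hard instances store a table inside the LP. Most coordinates of the error form a key, and the remaining coordinate is the table entry for that key. If no key repeats in the sample, the entries look like fresh noise to a generator that cannot read the table.

### 3.1 Preliminary results

Let $d_y\ge2$ and write $y=(u,w)\in\mathbb R\times\mathbb R^{d_y-1}$. Put
$$M=n^2,\qquad\rho=\tfrac12(3M)^{-1/(d_y-1)},\qquad s=\rho^2/24.\tag{2}$$
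Then $n^{-4/(d_y-1)}/864\le s\le1/96$.

In the ball of radius $1/2$ in $\mathbb R^{d_y-1}$, take a maximal symmetric set that contains the origin and has pairwise distances at least $\rho$. The $\rho$-balls around its points cover the ball, so by volume it has at least $3M$ points. We can therefore choose $\rho$-separated *keys* $w_j$, $j\in\{\pm1,\dots,\pm M\}$, with $w_{-j}=-w_j$ and $\|w_j\|\le1/2$.

Define
$$\ell_j(w)=w_j^\top w-\tfrac12\|w_j\|^2,\qquad\bar\ell(w)=\max_{i\ne j}\tfrac12\big(\ell_i(w)+\ell_j(w)\big).$$
Let $j(w)$ be the first index maximizing $\ell_j(w)$, that is, the nearest key.

**Lemma 1.** Let $I$ be an interval. Suppose the functions $h_j(z,u)$ are nondecreasing in $z$ and satisfy $0\le h_j(z,u)\le6s+(|u|-2s)_+$ on $I\times\mathbb R$. Define
$$\Lambda_h(z,y)=\max\Big\{\bar\ell(w)+6s+(|u|-2s)_+,\ \max_j\big[\ell_j(w)+h_j(z,u)\big]\Big\}.$$

1. If $w=w_j$ and $|u|\le2s$, then $\Lambda_h(z,y)=\ell_j(w_j)+h_j(z,u)$ for $z\in I$.
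2. For every $y$ and all $z\le z'$ in $I$,
$$\Lambda_h(z',y)-\Lambda_h(z,y)\le h_{j(w)}(z',u)-h_{j(w)}(z,u).$$

*Proof.* For $j\ne j(w)$ we have $\ell_j(w)\le\bar\ell(w)$, so the first entry of the outer maximum dominates the $j$th term. Hence $\Lambda_h$ is the maximum of $\ell_{j(w)}(w)+h_{j(w)}(z,u)$ and a quantity free of $z$. This gives part 2.

For $i\neq j$ we have $\ell_j(w_j)-\ell_i(w_j)=\frac12\|w_i-w_j\|^2\ge\rho^2/2$. Therefore $\ell_j(w_j)-\bar\ell(w_j)\ge\rho^2/4=6s$, which gives part 1. ∎

Part 1 determines the true objective. Part 2 controls the scenario objective, including scenarios placed far from the true support.

### 3.2 A converse to the regression bound

Given a table $a\in[-s,s]^M$, set $a_{-j}=-a_j$. Let $P_a$ be the law of $(a_J,w_J)$ for $J$ uniform on $\{\pm1,\dots,\pm M\}$. This is a valid error law under Assumption 1.

Let $\bar u$ be the projection of $u$ onto $[-2s,2s]$, and call $m(\hat P)=\int\bar u\,d\hat P$ the *clipped scenario mean*. The map $m$ does not depend on $a$.

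**Theorem 2.** For every table $a$, there is a two-stage LP $(c_a,\mathcal Z)$ satisfying Assumption 2, with $4L$ first-stage variables and $O(n^4L)$ constraints, that has the following property. Suppose $P_\varepsilon=P_a$ and $f^*(x)=(\mu,0)$ with $|\mu|\le s$. Then, for every distribution $\hat P$ with finite mean and every minimizer $\hat z$ of $\int c_a(z,y)\,d\hat P(y)$,
$$g(\hat z;x)-v^*(x)\ \ge\ \frac1{16L}\Big(|m(\hat P)-\mu|-\frac1n\Big).$$

*Proof.* For each $\sigma\in\{\pm1\}$ and $l\in\{1,\dots,L\}$, we build two problems with a scalar decision, which we call probes.

*Probe A forces the scenarios to agree with the table.* Take
$$I=[-3s,3s],\qquad h_j(z,u)=\big(z-\sigma(u-a_j)\big)_+,\qquad\text{cost }\ \Lambda_h(z,y)-(1-2^{-l})z.$$
Lemma 1 applies because $h_j\le4s+|u|$. By its first part, the true objective is $(z-\sigma\mu)_+-(1-2^{-l})z$ plus a constant. The gap $A_{\sigma l}$ of a scenario solution $\hat z$ therefore satisfies $A_{\sigma l}\ge2^{-l}(\hat z-\sigma\mu)_+$.

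Put $V_\sigma=\big(\sigma(\bar u-a_{j(w)}-\mu)\big)_+\in[0,4s]$. We claim that
$$\hat P\big\{V_\sigma\le(\hat z-\sigma\mu)_+\big\}\ge1-2^{-l}.\tag{3}$$
If $\hat z=3s$, the event is certain. Otherwise, optimality of $\hat z$ and the second part of Lemma 1 give, for small $t>0$,
$$0\le t\Big[\hat P\big\{\sigma(u-a_{j(w)})<\hat z+t\big\}-(1-2^{-l})\Big].$$
Letting $t\downarrow0$ proves (3) with $u$ in place of $\bar u$. Since $a_{j(w)}+\mu\in[-2s,2s]$, clipping can only decrease the positive part. This proves (3).

By (3), the quantile function of $V_\sigma$ is at most $2^lA_{\sigma l}$ on the interval $(1-2^{1-l},1-2^{-l}]$, which has length $2^{-l}$. Hence $\int V_\sigma\,d\hat P\le\sum_lA_{\sigma l}+4s2^{-L}$. Writing $\alpha=\int a_{j(w)}\,d\hat P$, we have $m(\hat P)-\alpha-\mu=\int(V_{+1}-V_{-1})\,d\hat P$, and so
$$|m(\hat P)-\alpha-\mu|\le\sum_{\sigma,l}A_{\sigma l}+4s2^{-L}.\tag{4}$$

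*Probe B forces the scenarios to use a balanced set of keys.* With $\eta_l=2s2^{-l}$, take
$$I=[0,1],\qquad h_j(z,u)=(s+\sigma a_j)z,\qquad\text{cost }\ \Lambda_h(z,y)-(s-\eta_l)z.$$
Since $\mathbb Ea_J=0$, the true objective is $\eta_lz$ plus a constant. The slope of the scenario objective is at most $\sigma\alpha+\eta_l$. If $\sigma\alpha<-\eta_l$, the scenario solution is therefore $1$, and its gap $B_{\sigma l}$ equals $\eta_l$.

We have $|\alpha|\le2s$. So either $|\alpha|\le\eta_L$, or some $\eta_l$ lies in $[|\alpha|/2,|\alpha|)$. In both cases,
$$|\alpha|\le2\sum_{\sigma,l}B_{\sigma l}+2s2^{-L}.\tag{5}$$

*Combining the probes.* Let $c_a$ be the sum of the $4L$ probe costs, divided by $8L$. Each probe has its own variable, which we write as $2\sqrt L$ times a coordinate of $z$. The feasible box then lies in the unit ball.

Each probe is $1$-Lipschitz in its variable and $(\sqrt5/2)$-Lipschitz in $y$. So $c_a$ is $\frac12$-Lipschitz in $z$ and $(\sqrt5/4)$-Lipschitz in $y$, hence jointly $1$-Lipschitz. Each probe is a maximum of $O(M^2)$ affine functions, so $c_a$ is an LP of the stated size.

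The problem separates across probes, so its gap is $\frac1{8L}\sum_{\sigma,l}(A_{\sigma l}+B_{\sigma l})$. Add (4) and (5), and use $6s2^{-L}\le1/n$. ∎

Lemmas 1 and 2 of [17] turn an accurate regression into a good decision. Theorem 2 lets us go in the other direction.

Consider $n$ observations from the scalar model $U=f_0(X)+e$, where $f_0\in\mathcal F_0$ and $e\sim\nu$ is independent of $X$. Define the *list risk*
$$\mathcal E_n(b;\mathcal F_0,\nu)=\inf\ \sup_{f_0\in\mathcal F_0}\ \mathbb E\min_k\|\hat f^k-f_0\|_{L^1},$$
where the infimum is over randomized lists of at most $2^b$ estimators. For $b=0$, this is the usual minimax $L^1$ risk.

**Theorem 3.** Let $d_y\ge2$, and suppose that $d_z\ge4L$ or $b=0$. With $s$ as in (2), let $\nu$ be a symmetric law on $[-s,s]$. Let $\mathcal F_0$ be a nonempty class of functions $f_0:\mathcal X\to[-s,s]$ such that $(f_0,0)\in\mathcal F$. Then
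$$\mathcal R_n(b)\ \ge\ \frac1{32L}\Big(\mathcal E_n(b;\mathcal F_0,\nu)-\frac1n\Big).$$
The bound holds over two-stage LPs alone, even if the selection step is told the true instance.

*Proof.* First let $d_z\ge4L$, and fix any surplus variables at zero. Given a method with budget $b$, we define a list of regression estimators. Draw indices $J_1,\dots,J_n$ uniformly, conditioned on $|J_1|,\dots,|J_n|$ being distinct. Pass the data $(x^i,(U_i,w_{J_i}))$ to the $k$th generator, and let $\hat f^k(x)$ be the clipped mean of its output at $x$.

Now fix $f_0\in\mathcal F_0$ and draw $a_1,\dots,a_M$ i.i.d. from $\nu$. Run the method on the instance $((f_0,0),P_a,c_a,\mathcal Z)$. The sampled indices $|J_i|$ are distinct with probability at least $1-\binom n2/M\ge1/2$. Given such indices, the entries $a_{J_i}$ are i.i.d. with law $\nu$, by symmetry. Conditionally on this event, the data thus have the same law as the data used by the list.

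Whichever generator is selected, Theorem 2 bounds the gap averaged over $x$ from below by $(\min_k\|\hat f^k-f_0\|_{L^1}-1/n)/(16L)$. Since gaps are nonnegative,
$$\sup_a\mathrm{Gap}\ \ge\ \frac1{32L}\Big(\mathbb E\min_k\|\hat f^k-f_0\|_{L^1}-\frac1n\Big).$$
Taking the supremum over $f_0$ proves the claim.

If $b=0$, the same scenarios are used for every cost. Half of a single probe is an LP satisfying Assumption 2 with one variable. The method's solutions to these $4L$ problems form a scenario solution for $c_a$, whose gap is the average of their gaps. One of them therefore obeys the same bound. ∎

### 3.3 Bounds on the list risk

In this subsection $s\in(0,1]$ is arbitrary. Let $\nu_s$ have density $s^{-1}\cos^2(\pi u/(2s))$ on $[-s,s]$. The next lemma is the usual hypercube argument, with $b$ bits of side information added.

**Lemma 4.** Let $f_\xi=\sum_{k=1}^K\xi_k\varphi_k$ for $\xi\in\{\pm1\}^K$, where $\|\varphi_k\|_{L^2}^2\le s^2/(400n)$. Let $b\le K/10$.

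1. Let $\xi$ be uniform. Suppose an estimator sees $n$ observations with regression function $f_\xi$ and noise $\nu_s$, together with any variable taking at most $2^b$ values. Then it gets at least $K/4$ coordinates of $\xi$ wrong in expectation.
2. Suppose every $f_\xi$ lies in $\mathcal F_0$, and $\|f_\xi-f_{\xi'}\|_{L^1}\ge\kappa$ whenever $\xi$ and $\xi'$ differ in at least $K/8$ coordinates. Then $\mathcal E_n(b;\mathcal F_0,\nu_s)\ge\kappa/14$.

We use three families. Each satisfies the norm condition of Lemma 4, with $|f_\xi|\le s$ and $(f_\xi,0)\in\mathcal F$.

**(H)** In Example 2, divide the cube into $K$ equal subcubes, with $K$ minimal subject to $K\ge10b+n^{1/(2\gamma+1)}$. Let $\varphi_k$ be $\delta$ times a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside the $k$th subcube. There is a constant $c_0\le1/20$ such that $(f_\xi,0)\in\mathcal F$ whenever $\delta\le c_0K^{-\gamma}$. Take $\delta=c_0sK^{-\gamma}$. Then $\kappa\asymp s(b+n^{1/(2\gamma+1)})^{-\gamma}$.

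**(C)** For the categorical design, take $K=d_x$ and $\varphi_k(x)=\frac s{20}\sqrt{d_x/n}\,x_k$. Then $\kappa\asymp s\sqrt{d_x/n}$.

**(R)** For the Rademacher design with $d_x\le\sqrt n$, take $K=d_x$ and $\varphi_k(x)=sx_k/(20\sqrt n)$. Khintchine's inequality gives $\kappa\asymp s\sqrt{d_x/n}$.

## 4 A cost-aware regression step for the ER-SAA

We now show that ER-SAA does much better when its regression step reads the cost. No relation between the cost and the error law is assumed. In this section $\mathcal F$ is convex and compact in the supremum norm, as in Examples 2 and 3.

A wrong regression function adds independent noise to the residuals. After centering, this can only raise the expectation of a convex function. So $f^*$ minimizes all such expectations at once, and we seek a function that nearly does so on the sample.

Write $e^i(f)=y^i-f(x^i)$, and let $\bar e(f)$ be the average of these residuals. For $t=(z,\theta)$ in $\mathcal T=\mathcal Z\times\{\theta:\|\theta\|\le9\}$, put
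$$F_n(t,f)=\frac1n\sum_ic\big(z,\theta+e^i(f)-\bar e(f)\big),\qquad S_n(t,f)=F_n(t,f)+\frac1n\sum_i\|e^i(f)\|^2.$$
The regression step is
$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \max_{t\in\mathcal T}\Big\{S_n(t,f)-\min_{f'\in\mathcal F}S_n(t,f')\Big\}.\tag{6}$$
It has no tuning parameter and does not use $P_X$. The criterion is convex in $f$, but the maximization over $t$ is not a concave problem. We make no claim of computational efficiency.

### 4.1 Preliminary results

Let $\phi(z,\theta)=\mathbb Ec(z,\theta+\varepsilon)$, so that $g(z;x)=\phi(z,f^*(x))$. Let $v(\theta)=\min_z\phi(z,\theta)$, and define
$$\omega_R(u)=\sup_{z\in\mathcal Z,\ \|\theta\|\le R}\big[\phi(z,\theta+u)+\phi(z,\theta-u)-2\phi(z,\theta)\big].$$
The function $\omega_R$ is convex and even, and $0\le\omega_R(u)\le2\|u\|$. Our first lemma says that a prediction error costs only a second difference.

**Lemma 5.** If $\|\theta\|\le3$ and $\phi(z,\theta)\le v(\theta)+\eta$, then for every $u$,
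$$\phi(z,\theta+u)-v(\theta+u)\le2\eta+\omega_3(u).$$

*Proof.* Assumption 2 makes $v$ convex. Hence
$$v(\theta+u)\ge2v(\theta)-v(\theta-u)\ge2\phi(z,\theta)-2\eta-\phi(z,\theta-u).\qquad∎$$

Step (6) controls an average over the covariates for each fixed $(z,\theta)$. In Lemma 5, however, $(z,\theta)$ varies with the covariate. The next lemma moves the supremum inside the expectation.

**Lemma 6.** Let $\delta$ be a mean-zero random vector with $\|\delta\|\le4$. Suppose that $\mathbb E\phi(z,\theta+\delta)-\phi(z,\theta)\le J$ for all $(z,\theta)\in\mathcal T$. Then
$$\mathbb E\,\omega_3(\delta)\le36\,d_y^4\,J\log(8n)+1/n.$$

*Proof.* Write $p=d_y$ and fix $\lambda>0$. The set
$$\mathcal K=\{u:\|u\|\le2,\ \omega_7(u)\le\lambda\}$$
is a symmetric convex body. Choose $u_1,\dots,u_p\in\mathcal K$ maximizing the absolute determinant, and let $\alpha_1,\dots,\alpha_p$ be the coordinate functionals of this basis. By Cramer's rule, $|\alpha_k|\le1$ on $\mathcal K$.

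For $t=(z,\theta)\in\mathcal T$, fix a subgradient $q_t$ of $\phi(z,\cdot)$ at $\theta$, and set
$$D_t(u)=\phi(z,\theta+u)-\phi(z,\theta)-q_t^\top u,\qquad\mathcal L_t=\{u:\|u\|\le4,\ D_t(u)\le\lambda\}.$$
Each $\mathcal L_t$ is compact and convex. Since $D_t\ge0$ and $\mathbb ED_t(\delta)\le J$, Markov's inequality gives $\mathbb P\{\delta\notin\mathcal L_t\}\le J/\lambda$.

Suppose $u$ lies in every $\mathcal L_t$. For $\|\theta\|\le7$, the point $t=(z,\theta-u/2)$ lies in $\mathcal T$, and
$$\phi(z,\theta+u/2)+\phi(z,\theta-u/2)-2\phi(z,\theta)=D_t(u)-2D_t(u/2)\le\lambda.$$
Thus $u/2\in\mathcal K$. It follows that $\bigcap_t\mathcal L_t$ misses each of the $2p$ half-spaces $\{\pm\alpha_k\ge3\}$. By Helly's theorem, each half-space is already missed by the intersection of at most $p+1$ of the sets $\mathcal L_t$. A union bound gives
$$\mathbb P\Big\{\max_k|\alpha_k(\delta)|\ge3\Big\}\le2p(p+1)J/\lambda.$$

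Outside this event, put $N=3p$. The vector $u=\delta/N$ is an absolutely convex combination of the $u_k$, so it lies in $\mathcal K$. A second difference with step $Nu$ at $\theta$ equals the sum, over $|j|<N$, of $N-|j|$ times the second difference with step $u$ at $\theta+ju$. These weights sum to $N^2$. If $\|\theta\|\le3$, the centers have norm at most $7$. Hence $\omega_3(\delta)\le9p^2\lambda$.

We have shown that $\mathbb P\{\omega_3(\delta)>\tau\}\le36p^4J/\tau$ for all $\tau>0$. Since $\omega_3(\delta)\le8$, integrating over $\tau\in[1/n,8]$ completes the proof. ∎

We also need a uniform law of large numbers. Put
$$\Delta_f=f^*-f,\qquad\delta_f=\Delta_f-\mathbb E\Delta_f(X),\qquad F(t,f)=\mathbb E\phi\big(z,\theta+\delta_f(X)\big).$$
With independent standard Gaussian vectors $\zeta^i\in\mathbb R^{d_y}$, define the offset complexity
$$\mathcal G_n=\sup_{f^*\in\mathcal F}\mathbb E\sup_{f\in\mathcal F}\Big\{\frac1n\sum_i(\zeta^i)^\top\Delta_f(x^i)-\|\Delta_f\|_{L^2}^2\Big\}.$$

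**Lemma 7.** There is a random variable $\Gamma\ge0$, with $\mathbb E\Gamma\lesssim\sqrt{(d_y+d_z)/n}+\mathcal G_n$, such that for all $t\in\mathcal T$ and $f\in\mathcal F$, each of
$$|F_n(t,f)-F(t,f)|,\qquad\Big|\frac1n\sum_i\|e^i(f)\|^2-\mathbb E\|\varepsilon\|^2-\|\Delta_f\|_{L^2}^2\Big|,\qquad\|\bar e(f)-\mathbb E\Delta_f(X)\|$$
is at most $\Gamma+\frac14\|\Delta_f\|_{L^2}^2$.

### 4.2 Finite sample guarantee

**Theorem 8.** Suppose Assumptions 1 and 2 hold, and $\mathcal F$ is convex and compact in the supremum norm. Let $\tilde f$ be within $\epsilon$ of a solution $\hat f$ of (6) in that norm. Then the ER-SAA (1) with estimate $\tilde f$ satisfies
$$\mathrm{Gap}\ \lesssim\ d_y^4\log n\,\Big(\sqrt{\frac{d_y+d_z}n}+\mathcal G_n\Big)+\epsilon.$$
In particular, this bounds $\mathcal R_n(b)$ whenever $\mathcal F$ has an $\epsilon$-net with at most $2^b$ elements.

*Proof.* By Jensen's inequality, $J(t,f):=F(t,f)-\phi(t)\ge0$, with equality at $f=f^*$. Lemma 7 gives, for all $t$ and $f$,
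$$S_n(t,f)-S_n(t,f^*)\ge J(t,f)+\tfrac12\|\Delta_f\|_{L^2}^2-4\Gamma.\tag{7}$$
So the criterion in (6) is at most $4\Gamma$ at $f^*$, and hence also at $\hat f$. Applying (7) to $\hat f$ yields
$$\sup_{t\in\mathcal T}J(t,\hat f)\le8\Gamma,\qquad\|\Delta_{\hat f}\|_{L^2}^2\le16\Gamma.$$
At $\hat f$, the three deviations in Lemma 7 are therefore at most $5\Gamma$.

Condition on the data and put $\theta_x=\hat f(x)+\mathbb E_X\Delta_{\hat f}(X)$. Then $\|\theta_x\|\le3$ and $f^*(x)=\theta_x+\delta_{\hat f}(x)$. The objective of (1) with estimate $\tilde f$ is within $2\epsilon+5\Gamma$ of $F_n((z,\theta_x),\hat f)$, which is in turn within $13\Gamma$ of $\phi(z,\theta_x)$. So $\hat z(x)$ minimizes $\phi(\cdot,\theta_x)$ up to $4\epsilon+36\Gamma$. By Lemma 5,
$$g(\hat z(x);x)-v^*(x)\le8\epsilon+72\Gamma+\omega_3\big(\delta_{\hat f}(x)\big).$$
Average over $x$ using Lemma 6 with $J=8\Gamma$, and then average over the data.

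For the last claim, let the library contain one ER-SAA generator for each element of the net, and select the element closest to $\hat f$. ∎

## 5 Minimax rates for the running examples

We first record two bounds with standard proofs. The first is a version in expectation of the guarantees in [17, Proposition 9 and Theorem 13].

**Proposition 9.**

1. In Example 2, $\mathcal R_n(0)\lesssim n^{-\gamma/(2\gamma+1)}+\sqrt{d_z/n}$. In Example 3, $\mathcal R_n(0)\lesssim\sqrt{(d_x+d_z)/n}$. Both bounds are attained by ER-SAA.
2. In both examples, $\mathcal R_n^*\gtrsim n^{-1/2}$. In addition, $\mathcal R_n^*\gtrsim n^{-\gamma}$ in Example 2, and $\mathcal R_n^*\gtrsim d_x/n$ for the categorical design.

We use two classical facts.

- The scalar Hölder ball has supremum-norm metric entropy $O(\epsilon^{-1/\gamma})$ [19, Theorem 2.7.1].
- A uniformly bounded class with such entropy has Gaussian complexity and expected uniform deviation $O(n^{-\min\{1/2,\gamma\}}\log n)$. This follows from Dudley's entropy integral, truncated at $n^{-\gamma}$ [20, Chapter 5].

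**Theorem 10.** Consider Example 2 under Assumptions 1 and 2, and let
$$r_n(b)=n^{-\min\{1/2,\gamma\}}+\big(b+n^{1/(2\gamma+1)}\big)^{-\gamma}.$$

1. For all $d_y$, $d_z$, and $b\ge0$,
$$\mathcal R_n(b)=\tilde O\big(r_n(b)\big),\qquad n^{-\min\{1/2,\gamma\}}\lesssim\mathcal R_n^*=\tilde O\big(n^{-\min\{1/2,\gamma\}}\big).$$
2. If $d_y\ge2$, and $d_z\ge4L$ or $b=0$, then
$$\mathcal R_n(b)\gtrsim\frac{n^{-4/(d_y-1)}}{\log n}\,r_n(b).$$

When $d_y\ge L+1$, the factor $n^{-4/(d_y-1)}$ is at least $1/16$.

*Proof.* Dropping the offset and treating each coordinate separately gives $\mathcal G_n\lesssim d_yn^{-\min\{1/2,\gamma\}}\log n$. For $b\ge1$, a product of scalar nets gives a net with at most $2^b$ elements and radius $\epsilon\lesssim d_y^{\gamma+1/2}b^{-\gamma}$. The bound on $\mathcal R_n(b)$ now follows from Theorem 8 if $b\ge n^{1/(2\gamma+1)}$, and from Proposition 9(1) otherwise. The bounds on $\mathcal R_n^*$ follow from Proposition 9(2) and from Theorem 8 with $\epsilon=0$.

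For part 2, Proposition 9(2) gives $\mathcal R_n(b)\gtrsim n^{-\min\{1/2,\gamma\}}\ge1/n$. Theorem 3 therefore implies $\mathcal E_n(b;\mathcal F_0,\nu_s)\lesssim L\,\mathcal R_n(b)$. Apply Lemma 4 to family (H), with $s$ as in (2). ∎

The middle regime has a simple reading when the dimensions are large enough multiples of $\log n$. A gap $\kappa$ polynomially below the regression rate requires a budget of about $\kappa^{-1/\gamma}$. Up to logarithms, that is the number of bits needed to describe $f^*$ to accuracy $\kappa$ with no data at all.

A polynomial separation also holds in fixed dimensions. For example, let $\beta=1$, $d_x=2$, $d_y=30$, and $d_z=1$. Every method with budget zero has worst-case gap at least of order $n^{-0.39}$, whereas ER-SAA with step (6) achieves $\tilde O(n^{-1/2})$.

**Theorem 11.** Consider Example 3 under Assumptions 1 and 2.

1. For every design and every $b\ge d_xd_y\log_2(3n)$, we have $\mathcal R_n(b)=\tilde O(d_x/n+n^{-1/2})$.
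2. Let the design be categorical, or Rademacher with $d_x\le\sqrt n$. Then $\mathcal R_n^*\gtrsim d_x/n+n^{-1/2}$. Suppose also that $b\le d_x/10$, that $d_y\ge2$, and that $d_z\ge4L$ or $b=0$. Then
$$\mathcal R_n(b)\gtrsim\frac{n^{-4/(d_y-1)}}{\log n}\sqrt{\frac{d_x}n}.$$

*Proof.* The class $\mathcal F$ is the unit ball of a normed space of dimension at most $d_xd_y$. It therefore has a $(1/n)$-net with at most $(3n)^{d_xd_y}$ elements. Let $\{\psi_k\}$ be an orthonormal basis of its span in $L^2(P_X)$. Completing the square gives
$$\mathcal G_n\le\frac14\sum_k\mathbb E\Big(\frac1n\sum_i(\zeta^i)^\top\psi_k(x^i)\Big)^2\le\frac{d_xd_y}{4n}.$$
Part 1 follows from Theorem 8. Part 2 follows as in Theorem 10, using Proposition 9(2) and families (C) and (R). ∎

The OLS sample size estimate in [17, Proposition 9] contains a term proportional to $d_x/\kappa^2$ for a target gap $\kappa$. When $d_y\ge L+1$, Theorem 11 shows that no method with budget zero avoids this order for the expected gap, apart from logarithms. Step (6) replaces it by $d_x/\kappa+1/\kappa^2$, up to a polynomial in $d_y$, $d_z$, and logarithms.

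**Remark 1 (The lower bound needs several uncertain parameters).** In (6), replace the functions $c(z,\theta+\cdot)$ by all convex $1$-Lipschitz functions that vanish at the origin. This family contains the former one up to additive constants, and the resulting method has budget zero. The proof of Theorem 8 is unchanged except for the bound on $\mathbb E\Gamma$.

For fixed $d_y$, this family has entropy $O(\epsilon^{-d_y/2})$ on bounded sets [6]. Its compositions with shifted Hölder residuals therefore have entropy $O(\epsilon^{-d_y/2}+\epsilon^{-1/\gamma})$. In Example 2, Dudley's bound then gives
$$\mathcal R_n(0)=O\big(n^{-\min\{1/2,\gamma,2/d_y\}}\log^2n\big).$$
So tuning cannot improve the minimax exponent when $d_y\le\max\{4,2/\gamma\}$.

**Remark 2 (The upper bound needs a convex feasible set).** Take $\mathcal Z=\{\pm1\}$, $c(z,y)=|z-y_1|/2$, and noise $\nu_{1/2}$ in the first coordinate. For families (H) and (C) with $b=0$ and $s=1/2$, the objective is $(1-zf_\xi(x))/2$, so a wrong sign costs $|f_\xi(x)|$.

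Estimate $\xi_k$ by evaluating the decision rule at a point drawn with $P_X$-density proportional to $\varphi_k$. Lemma 4(1) then bounds the worst-case Gap of every rule from below by $\frac14\sum_k\|\varphi_k\|_{L^1}$. This is the regression rate, as in classification without a margin condition [2]. A single binary first-stage variable thus makes the rates in Proposition 9(1) unimprovable.

## 6 Conclusion and future work

For jointly convex costs with bounded homoscedastic errors, the regression error in the guarantees of [17] is the price of keeping prediction separate from optimization. In dimensions that are large enough multiples of $\log n$, no change to the scenario construction removes it beyond logarithms, and neither does moderate cost-based tuning. A cost-aware regression step does remove it, and ER-SAA is then minimax optimal up to logarithms for the Hölder and categorical models.

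The lower bounds are finite sample worst-case statements. The hard LP grows polynomially with $n$ and is matched to the error law, so they do not describe the asymptotics of one fixed LP. The exact tradeoff for fixed $d_y$ beyond the range of Remark 1 remains open. Theorem 8 also leaves three questions: whether it extends to heteroscedastic errors, whether it holds at each covariate value, and whether its rate can be attained in polynomial time.

## References

1. R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 2007.
3. G.-Y. Ban, J. Gallien, and A. J. Mersereau. Dynamic procurement of new products with covariate information: The residual tree method. *Manufacturing & Service Operations Management* 21, 2019.
4. I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proceedings of the AMS* 86, 1982.
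5. D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science* 66, 2020.
6. E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 1976.
7. C. Cameron, J. Hartford, T. Lundy, and K. Leyton-Brown. The perils of learning before optimizing. arXiv:2106.10349, 2021.
8. Z. Chen and W. Ma. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505, 2024.
9. Y. Deng and S. Sen. Predictive stochastic programming. *Computational Management Science* 19, 2022.
10. A. N. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833, 2023.
11. V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
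12. P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. arXiv:2109.05389, 2021.
13. J. Han, M. Hu, and G. Shen. Deep neural newsvendor. arXiv:2309.13830, 2023.
14. L. J. Hong, W. Huang, and X. Li. Contextual decision making: Predictive or generative. arXiv:2610.32584, 2026.
15. Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science* 68, 2022.
16. D. Islip, R. H. Kwon, S. Bae, and W. C. Kim. Contextual scenario generation for two-stage stochastic programming. arXiv:2502.05349, 2025.
17. R. Kannan, G. Bayraksan, and J. R. Luedtke. Data-driven sample average approximation with covariate information. arXiv:2207.13554, 2022.
18. T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
19. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
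20. M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
21. H. Zou and M. Yuan. Composite quantile regression and the oracle model selection theory. *Annals of Statistics* 36, 2008.

## Appendix: Omitted proofs

### A.1 Proof of Lemma 4

Let $p$ be the density of $\nu_s$ and $q$ its translate by $\tau$. Suppose a fair bit chooses between $p$ and $q$. Bounding each Kullback–Leibler divergence from the mixture by the $\chi^2$ divergence, one draw carries information about the bit at most
$$\int\frac{(p-q)^2}{2(p+q)}\le\int(\sqrt p-\sqrt q)^2\le\tau^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2\tau^2}{4s^2}.$$

Let $D$ denote the data together with any independent randomness. The coordinates of $\xi$ are independent, and the observations are independent given $\xi$. Taking $\tau=2\varphi_k(x^i)$, we obtain
$$I(\xi;D)\le\sum_kI(\xi_k;D\mid\xi_{-k})\le\sum_k\frac{\pi^2n\|\varphi_k\|_{L^2}^2}{s^2}\le0.025K.$$
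The extra variable adds at most $b\log2\le0.07K$. The average conditional entropy of a coordinate is thus at least $\log2-0.095>0.59$. The binary entropy of $1/4$ is below $0.57$, so Fano's inequality and concavity of entropy give part 1.

For part 2, let the extra variable be the index of the best estimator in the list. Let $f_{\hat\xi}$ be the member of the family closest to that estimator in $L^1$. By part 1, $\hat\xi$ has at least $K/8$ errors with probability at least $1/7$. On that event, the best estimator has error at least $\kappa/2$. ∎

### A.2 Proof of Lemma 7

We use the Sudakov–Fernique inequality [1, Theorem 2.2.3]. If two almost surely bounded Gaussian processes have equal means, and the increments of the first have variances no larger than those of the second, then the expected supremum of the first is no larger.

Let $\psi(t,e)$ be $6$-Lipschitz, where $t$ ranges over a subset of the ball of radius $12$ in $\mathbb R^k$, $k\ge1$, and $\|e\|\le3$. We claim that
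$$\mathbb E\sup_{t,f}\Big\{\Big|\frac1n\sum_i\psi(t,e^i(f))-\mathbb E\psi(t,e^1(f))\Big|-\tfrac18\|\Delta_f\|_{L^2}^2\Big\}\lesssim\sqrt{k/n}+\mathcal G_n.\tag{8}$$

Fix $t_0$. The sample mean of $\psi(t_0,\varepsilon^i)$ has expected deviation at most $6/\sqrt n$, so it suffices to treat $\psi_i(t,f)=\psi(t,e^i(f))-\psi(t_0,\varepsilon^i)$. This vanishes at $(t_0,f^*)$. Both one-sided suprema are then nonnegative, and their sum bounds the two-sided supremum.

Symmetrize, and replace the random signs by standard Gaussians $\chi_i$ using Jensen's inequality. Each one-sided expectation is at most
$$\mathbb E\sup_{t,f}\Big\{\frac{\sqrt{2\pi}}n\sum_i\chi_i\psi_i(t,f)-\tfrac18\|\Delta_f\|_{L^2}^2\Big\}.$$
The increments satisfy
$$|\psi_i(t,f)-\psi_i(t',f')|^2\le36\big(\|t-t'\|^2+\|\Delta_f(x^i)-\Delta_{f'}(x^i)\|^2\big).$$
Apply Sudakov–Fernique conditionally on the data. With further independent standard Gaussian vectors $\tilde\zeta^i\in\mathbb R^k$, the expectation is at most
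$$\mathbb E\sup_{t,f}\Big\{\frac{6\sqrt{2\pi}}n\sum_i\big[(\tilde\zeta^i)^\top t+(\zeta^i)^\top\Delta_f(x^i)\big]-\tfrac18\|\Delta_f\|_{L^2}^2\Big\}.$$
The supremum over $t$ contributes $O(\sqrt{k/n})$. By convexity of $\mathcal F$, $\Delta_f/A$ is again of the form $\Delta_{f'}$ for every $A\ge1$. Rescaling with $A=48\sqrt{2\pi}$ shows that the supremum over $f$ contributes at most $A^2\mathcal G_n/8$. This proves (8).

Apply (8) to three functions:

- $t^\top e$, with $\|t\|\le1$;
- $\|e\|^2$;
- $c(z,\theta+e)$, with $z\in\mathcal Z$ and $\|\theta\|\le11$.

Let $\Gamma$ be the sum of the three resulting suprema, each of which is nonnegative. The first two give the third and second bounds of the lemma. For the first bound, replace $\bar e(f)$ in $F_n$ by $\mathbb E\Delta_f(X)$, at a cost of $\|\bar e(f)-\mathbb E\Delta_f(X)\|$. Then use the third function at $\theta-\mathbb E\Delta_f(X)$. ∎

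### A.3 Proof of Proposition 9

*Part 1.* The scenario $\hat f(x)+y^i-\hat f(x^i)$ differs from $f^*(x)+\varepsilon^i$ by the regression errors at $x$ and $x^i$. As in [17, Lemmas 1 and 2], an estimator symmetric in the data therefore satisfies
$$\mathrm{Gap}\lesssim\mathbb E\|\hat f(X)-f^*(X)\|+\mathbb E\|\hat f(x^1)-f^*(x^1)\|+\sqrt{d_z/n}.$$
The last term is (8) for the class $\{f^*\}$, applied to $c(z,f^*(x)+e)$ at each $x$. Convexity of $c$ and $\mathcal Z$ is not used here.

Let $\Pi(x,x')$ be the projection kernel of a $D$-dimensional subspace of $L^2(P_X)$, with $1\le D\lesssim n$. Take $\hat f(x)=\frac1n\sum_i\Pi(x,x^i)y^i$. Since $\|Y\|\le2$, we have $\mathbb E\|\hat f-\Pi f^*\|_{L^2}^2\le4D/n$. With $\hat f_{-1}$ the estimator that omits the first observation,
$$\hat f(x^1)=\tfrac{n-1}n\hat f_{-1}(x^1)+\tfrac1n\Pi(x^1,x^1)y^1,$$
and the last term has expected norm at most $2D/n$. Both regression errors are thus at most $\|f^*-\Pi f^*\|_{L^2}+O(\sqrt{D/n})$.

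In Example 3, project onto the linear functions. In Example 2, use piecewise polynomials of degree $r$ on about $n^{1/(2\gamma+1)}$ equal cubes. Taylor's theorem bounds the approximation error by $O(D^{-\gamma})$.

*Part 2.* Take $c(z,y)=|z-y_1|/2$ and $\mathcal Z=[-\frac12,\frac12]$, and let the other coordinates of $Y$ vanish.

For the $n^{-1/2}$ bound, let $f^*=0$. Give $\varepsilon_1$ the values $-1,-\frac12,\frac12,1$ with probabilities
$$\tfrac14+\eta,\quad\tfrac14-2\eta,\quad\tfrac14+2\eta,\quad\tfrac14-\eta,\qquad\text{where }\eta=\pm\frac1{40\sqrt n}.$$
Both laws have mean zero. The objective is a constant minus $\eta z$, so the gaps of any decision under the two laws sum to $|\eta|$. The $\chi^2$ divergence between the laws is at most $200\eta^2=1/(8n)$. By Pinsker's inequality, the two sample laws are within $1/4$ in total variation. One instance therefore has $\mathrm{Gap}\ge3|\eta|/8$.

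For the $n^{-\gamma}$ bound, take $\varepsilon=0$ and the bumps of family (H), with $2n\le K\lesssim n$ and $\delta=c_0K^{-\gamma}$. With probability at least $1/2$, the subcube containing $x$ holds no observation. On that event, averaging over its sign $\xi_k$ gives a gap of at least $\varphi_k(x)/2$. Integrating over $x$ proves the bound.

For the $d_x/n$ bound, use family (C) with $s=1$ and noise $\nu_1$. The objective is minimized at $f_\xi(x)$, and its second derivative on $\mathcal Z$ is $\cos^2(\pi(z-f_\xi(x))/2)\ge1/3$. The gap at $x$ is thus at least $(z-f_\xi(x))^2/6$. By Jensen's inequality and Lemma 4(2) with $b=0$, the worst-case Gap is at least
$$\tfrac16\sup_\xi\big(\mathbb E\|\hat z-f_\xi\|_{L^1}\big)^2\gtrsim d_x/n.\qquad∎$$
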